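\documentclass[secthm]{autart}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{On the Attractors of Resetting Learning Integrators:\\ A Sharp Length Law for the Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Extremum seeking, Hybrid systems, Zeroth-order optimization, Fundamental limitations.
\end{keyword}

\begin{abstract}
Gradient descent driven by a persistently resetting learning integrator (PRLI) is known to have a compact, globally asymptotically stable set for every smooth strongly convex cost, every dither amplitude, and every dither with zero mean and identity covariance. We ask how far the dither must travel between two resets so that the iterates are guaranteed to converge to a single point. For costs in $n$ variables with condition number $\kappa$, the least length is of order $\kappa^{(n-2)/2}$, up to factors that depend only on $n$. We construct a piecewise linear dither of this length that makes the update a global contraction at every amplitude, with the step size and, up to an absolute constant, the rate of exact gradient descent. Conversely, every dither shorter than $(4n)^{-7}\big((\kappa+1)/(2\sqrt\kappa)\big)^{n-2}$ has several equilibria on some such cost, one of which is unstable for every step size. The required length is therefore at least exponential in $n$ for every $\kappa>1$. For the standard sinusoidal dither, we also show that strongly convex costs can produce arbitrary $(n-2)$-dimensional dynamics inside the stable set.
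\end{abstract}

\end{frontmatter}

\section{Introduction}
Extremum seeking (ES) optimizes a measured cost by adding a dither to the input and correlating the output with that dither \cite{KW,Scheinker}. Its typical guarantee is convergence to a neighborhood of the optimizer. An operator usually wants to know more: whether the set-point eventually stops moving, and whether its final value depends on the initial condition.

Abdelgalil and Poveda \cite{AP} introduced a setting in which these questions can be posed without averaging approximations. Their \emph{persistently resetting learning integrator} (PRLI) holds the set-point fixed while the dither traces a curve, and then passes the accumulated correlation to a discrete-time optimization scheme. Any continuous curve with zero mean and identity covariance is admissible. For smooth strongly convex costs, among others, they prove that every such curve, at every amplitude, yields a compact set that is uniformly globally asymptotically stable (UGAS), and they bound this set.

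Their result leaves two issues open. The first is what happens \emph{inside} the UGAS set. The simulations in \cite{AP} converge to a point, but they use a quadratic cost, for which the gradient estimate is exact up to an additive constant. The second is how the curve should be chosen, since it enters the bounds only through its peak value. Both lead to the question studied here: \emph{how long must the curve be so that the set-point converges to a single point for every cost with condition number $\kappa$?} Length is a natural price. It is the actuator travel per update, in units of the dither amplitude, and it bounds the required slew rate and bandwidth from below.

We prove that in $n$ variables the answer is $\Theta_n(\kappa^{(n-2)/2})$. A circle serves all condition numbers when $n=2$, the length grows like $\sqrt\kappa$ when $n=3$, and it grows like $\kappa$ when $n=4$. The lower bound holds for all admissible curves and is exponential in $n$ for each $\kappa>1$. In particular, dithers of polynomial length, including the sinusoids of \cite{AP}, carry this guarantee only for $\kappa\le 1+O(\sqrt{\log n/n})$. We also show that, with those sinusoids, the Euler scheme of any smooth vector field on a ball of $\R^{n-2}$ occurs for some strongly convex cost.

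For scalar ES, the effect of the dither shape was studied in \cite{TNM}, and the existence of periodic solutions in \cite{KK}. The closest multivariable results rest on the classical fact that probing uniformly on a sphere returns the gradient of the cost averaged over the ball \cite{NY,FKM}. Planar source seeking exploits this with circular motion \cite{SK}. For $n\ge3$, spherical dithers recover the averaged gradient in the limit in which they fill the sphere; see the account in \cite[Section I-A]{Williams}. Williams \cite{Williams} obtains an exact smoothed gradient from an infinite-time average, using rationally independent frequencies and matched demodulation. Kaya and Hashemi \cite{KH} prove that the correlation estimate is a gradient field for all costs exactly when the probing law is spherically symmetric, and they destabilize a local optimum of a trigonometric objective. For a fixed spherical design, Farzin et al.\ \cite{FPBS} prove bias bounds and convergence to a neighborhood. The length of curves that integrate polynomials exactly on the sphere is studied in \cite{EG,KM}. To our knowledge, no earlier work determines how much exploration is necessary, or sufficient, for convergence to a point over a class of strongly convex costs. A direct perturbation of the spherical identity gives a sufficient length of order $\kappa^{n-2}$, which is the square of the true order.

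Section \ref{sec:prelim} reviews PRLIs, and Section \ref{sec:law} states the length law. Its two halves are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:univ} treats sinusoidal dithers, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
\subsection{Notation}
Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For $0<\mu\le L$, let $\cS_{\mu,L}$ be the set of $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. The condition number is $\kappa=L/\mu$. For a random vector $Z$ we write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$. The standard deviation of a scalar random variable $Y$ is $\sd(Y)$, and we recall that $\sd(Y)\le c/2$ if $0\le Y\le c$. For a curve $v:[0,1]\to\R^n$, we denote its length by $\ell(v)$ and its Lipschitz constant by $\Lip(v)$, and we set $M_v=\max_\tau\|v(\tau)\|$.

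\subsection{Resetting Learning Integrators}
Following \cite{AP}, a continuous $v:[0,1]\to\R^n$ is called \emph{unbiased persistently exciting} (UPE) if
\begin{equation}\label{eq:upe}
\E[V]=0,\qquad \E[VV^\top]=I,
\end{equation}
where $V=v(\tau)$ and $\tau$ is uniform on $[0,1]$. Every UPE function has $\ell(v)\ge2$, since its first component has unit variance. The standard example is
\begin{equation}\label{eq:sin}
v(\tau)=\sqrt2\,(\sin 2\pi\tau,\ \sin4\pi\tau,\ \dots,\ \sin 2n\pi\tau).
\end{equation}
Fix a cost $\phi$, an amplitude $a>0$, a step size $\gamma>0$, and a nonempty closed convex set $\mathcal U$ with projection $\mathcal P_{\mathcal U}$. We take $\mathcal U=\R^n$ unless stated otherwise. Projected gradient descent with a PRLI is the hybrid system, in the sense of \cite{GST},
\begin{equation}\label{eq:hds}
\begin{aligned}
\tau\in[0,1]:&\quad \dot u=0,\quad \dot p=\phi(u+av(\tau))\,v(\tau),\quad \dot\tau=1,\\
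\tau=1:&\quad u^+=\mathcal P_{\mathcal U}(u-\gamma a^{-1}p),\quad p^+=0,\quad \tau^+=0 .
\end{aligned}
\end{equation}
At every jump after the first, the set-point obeys
\begin{equation}\label{eq:iter}
u^+=\mathcal P_{\mathcal U}\big(u-\gamma\bar\Phi_a(u)\big),\qquad
\bar\Phi_a(u):=a^{-1}\E[V\phi(u+aV)].
\end{equation}
We call $\bar\Phi_a$ the \emph{oracle} of $\phi$. If $\psi$ has the oracle $\bar\Psi_1$ at amplitude one, then
\begin{equation}\label{eq:scale}
\phi(x)=\mu a^2\psi(x/a)\quad\text{has the oracle}\quad \bar\Phi_a(u)=\mu a\,\bar\Psi_1(u/a).
\end{equation}
Here $\phi\in\cS_{\mu,\kappa\mu}$ if and only if $\psi\in\cS_{1,\kappa}$.

\subsection{Elementary Properties of the Oracle}
Define the matrix
\[
J(\psi):=\E[V\nabla\psi(V)^\top].
\]
Part (b) of the next Lemma is a variant of the oracle bound in \cite[Section 3]{AP}.

\begin{lem}\label{lem:basic}
Let $v$ be UPE and let $\phi\in\cS_{\mu,L}$.
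\begin{itemize}
\item[(a)] For square integrable scalar $Y$ and vector $Z$, we have $\|\E[VY]\|\le\sd(Y)$ and $\|\E[VZ^\top]\|\le\|Z\|_2$.
\item[(b)] $\|\bar\Phi_a(u)-\nabla\phi(u)\|\le LM_v^2a/4$ for all $u$.
\item[(c)] $\bar\Phi_a$ is $\mathcal C^1$. Its Jacobian at $u$ is $J(\psi)$, where $\psi(x)=a^{-2}\phi(u+ax)$ belongs to $\cS_{\mu,L}$.
\item[(d)] If $\det J(\phi)<0$, then one can subtract a linear function from $\phi$, without changing $J(\phi)$, so that $\bar\Phi_1$ vanishes at $0$ and at some $u_1\ne0$.
\end{itemize}
\end{lem}
\begin{pf}
For a unit vector $z$, \eqref{eq:upe} gives $z^\top\E[VY]=\E[(z^\top V)(Y-\E Y)]\le\sd(Y)$. Applying this to $Y=Z^\top z'$, with $z'$ a unit vector, completes (a).

For (b), write $\phi(u+aV)=\phi(u)+aV^\top\nabla\phi(u)+Y$ with $0\le Y\le La^2M_v^2/2$, and use \eqref{eq:upe} and (a). Part (c) follows by differentiating under the expectation.

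For (d), subtracting $c^\top x$ from $\phi$ subtracts the constant $c$ from the oracle, so we can arrange that $\bar\Phi_1(0)=0$. By (b) and strong convexity, $u^\top\bar\Phi_1(u)>0$ on all large spheres. Hence $\bar\Phi_1$ has Brouwer degree $1$ on large balls. If $0$ were its only zero, the degree would be $\operatorname{sign}\det J(\phi)=-1$. \hfill$\blacksquare$
\end{pf}

\section{The Length Law}\label{sec:law}
\subsection{Resolving Dithers}
Every zero of the oracle is an equilibrium of gradient descent, and also of the heavy ball method considered in \cite{AP}, whatever their parameters. The following property is therefore necessary for either method to converge to a single point from all initial conditions.

\begin{defn}
A UPE function is \emph{$\kappa$-resolving} if $\bar\Phi_a$ has exactly one zero for all $a>0$, $\mu>0$ and $\phi\in\cS_{\mu,\kappa\mu}$. We denote by $\ell_n(\kappa)$ and $s_n(\kappa)$ the infima of $\ell(v)$ and of $\Lip(v)$ over all $\kappa$-resolving UPE functions in $\R^n$.
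\end{defn}

By \eqref{eq:scale}, the property holds at all amplitudes as soon as it holds at one. Our main result is the following.

\begin{thm}[The Length Law]\label{thm:main}
For all $n\ge2$ and $\kappa>1$,
\begin{equation}\label{eq:main}
\frac1{(4n)^{7}}\left(\frac{\kappa+1}{2\sqrt\kappa}\right)^{n-2}\le\ \ell_n(\kappa)\ \le\ s_n(\kappa)\ \le\ 34\,n^{3/2}\big(241\sqrt{n\kappa}\big)^{n-2}.
\end{equation}
In particular, for fixed $n$, both $\ell_n(\kappa)$ and $s_n(\kappa)$ are of order $\kappa^{(n-2)/2}$.
\end{thm}
\begin{pf}
The first inequality follows from $\ell(v)\ge2$ if $n=2$, and from Theorem \ref{thm:lower} below if $n\ge3$. The second holds because $\ell(v)\le\Lip(v)$. The third follows from Theorem \ref{thm:contraction} and Proposition \ref{prop:tour} below, since a contraction of $\R^n$ has exactly one fixed point. \hfill$\blacksquare$
\end{pf}

The law can also be read as a limit on what a given dither can do. Let $\kappa^*(v)$ be the supremum of the $\kappa$ for which $v$ is $\kappa$-resolving.

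\begin{cor}\label{cor:crit}
Let $n\ge3$, let $v$ be UPE with finite length, and put $Z=((4n)^7\ell(v))^{2/(n-2)}$. Then
\[
\frac{\sqrt n+1}{\sqrt n-1}\ \le\ \kappa^*(v)\ \le\ \big(\sqrt Z+\sqrt{Z-1}\big)^2 .
\]
The left inequality also holds for $n=2$. For any family of dithers whose length is polynomial in $n$, we have $2/\sqrt n\le\kappa^*(v)-1=O(\sqrt{\log n/n})$.
\end{cor}
\begin{pf}
The upper bound is the solution $\kappa>1$ of $(\kappa+1)^2/(4\kappa)=Z$, at which Theorem \ref{thm:lower} applies. For polynomial length, $Z=1+O(\log n/n)$.

For the lower bound, let $\psi\in\cS_{\mu,L}$ and $\gamma=2/(L+\mu)$. The map $q(x)=x-\gamma\nabla\psi(x)$ has Lipschitz constant at most $(\kappa-1)/(\kappa+1)$. By Lemma \ref{lem:basic}(a),
\[
\|I-\gamma J(\psi)\|=\|\E[V(q(V)-q(0))^\top]\|\le\sqrt n\,\frac{\kappa-1}{\kappa+1}.
\]
If the right side is less than one, \eqref{eq:iter} is a contraction by Lemma \ref{lem:basic}(c). \hfill$\blacksquare$
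\end{pf}

\begin{rem}\normalfont\label{rem:band}
If $v$ is a trigonometric polynomial with highest harmonic $N$, Parseval's identity gives $\ell(v)\le2\pi N\sqrt n$. Thus \eqref{eq:main} is also a lower bound on bandwidth, and the last claim of Corollary \ref{cor:crit} covers \eqref{eq:sin}. \hfill$\square$
\end{rem}

\begin{rem}\normalfont
As in \cite{AP}, the same curve is used in every period, and only $\mu$ and $L$ are assumed known. For one fixed $\mathcal C^2$ cost, parts (b) and (c) of Lemma \ref{lem:basic} give a unique zero for all small $a$; see \cite{DFR} for a related small-radius argument. How small $a$ must be depends on the modulus of continuity of the Hessian. For a short dither, no amplitude chosen from $\mu$ and $L$ alone is small enough. \hfill$\square$
\end{rem}

\subsection{The Main Idea}
We explain the exponent informally before giving the proofs. The response of the oracle to a displacement along a unit vector $w$ depends only on the values of $w^\top\nabla\phi$ on the curve. For costs with condition number $\kappa$, this derivative is forced to increase along a chord only when the chord makes an angle of at most about $2/\sqrt\kappa$ with $w$. Seen from one of its points, a curve of length $\ell$ passes within this angle of a set of directions of measure about $\ell\,\kappa^{-(n-2)/2}$. If this number is small, then for some $w$ the curve has too few such chords to detect convexity along $w$. Section \ref{sec:lower} turns this into a counterexample. Section \ref{sec:upper} shows that exploring a sphere with resolution of order $1/\sqrt\kappa$ is enough.

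\section{Long Dithers: Global Contraction}\label{sec:upper}
\subsection{A Dimension-Free Contraction Criterion}
Let $S$ and $B$ be uniformly distributed on the sphere and on the ball of radius $\sqrt n$ about the origin, respectively. Then $S$ satisfies \eqref{eq:upe}. We use two classical facts. The first is the identity behind spherical smoothing \cite{NY,FKM}, and the second expresses the first nonzero Steklov eigenvalue of the ball.

\begin{lem}\label{lem:ball}
For smooth $g:\R^n\to\R$,
\[
\E[S\,g(S)]=\E[\nabla g(B)],\qquad \sd(g(S))\le\|\nabla g(B)\|_2 .
\]
\end{lem}
\begin{pf}
The identity is the divergence theorem. For the inequality, replace $g$ by the harmonic function with the same boundary values, which does not increase the right side. Expand it as $\sum_{k\ge0}g_k$, with $g_k$ a homogeneous harmonic polynomial of degree $k$. By Green's identity, $\E[\nabla g_j(B)^\top\nabla g_k(B)]=k\,\E[g_j(S)g_k(S)]$, which vanishes for $j\neq k$. The squares of the two sides are therefore $\sum_{k\ge1}\E[g_k(S)^2]$ and $\sum_{k\ge1}k\,\E[g_k(S)^2]$. \hfill$\blacksquare$
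\end{pf}

If $\|V-S\|_2\le\delta$, the Jacobian of the oracle differs from its spherical counterpart by $O(L\delta)$. Using this estimate alone would require $\delta=O(1/\kappa)$. The next Theorem needs only $\delta=O(1/\sqrt\kappa)$. Its proof compares the dither with a sphere that has been \emph{flattened} in the direction under study, so that convexity gives the leading error a favorable sign.

\begin{thm}\label{thm:contraction}
Let $v$ be UPE, and suppose that $V$ and $S$ can be coupled so that
\begin{equation}\label{eq:close}
\delta:=\|V-S\|_2\le\frac1{10\sqrt\kappa}.
\end{equation}
Then, for all $\phi\in\cS_{\mu,L}$ with $L=\kappa\mu$, all $a>0$, and all $0<\gamma\le1/L$, the map $u\mapsto u-\gamma\bar\Phi_a(u)$ has Lipschitz constant at most $1-\gamma\mu/14$ on $\R^n$.
\end{thm}
\begin{pf}
Mollification preserves $\cS_{\mu,L}$, and the conclusion passes to locally uniform limits of $\phi$. By Lemma \ref{lem:basic}(c), it therefore suffices to bound $\|w-\gamma Jw\|$, where $\|w\|=1$ and $J=J(\psi)$ for a smooth $\psi\in\cS_{\mu,L}$. Set
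\[
\Lambda=I-\tfrac15ww^\top,\qquad g=w^\top\nabla\psi,\qquad \Delta=\nabla\psi(V)-\nabla\psi(\Lambda S),
\]
and define $s,t\ge0$ by
\[
s^2=\E[w^\top\nabla^2\psi(\Lambda B)\,w],\qquad t^2=\E\|\Delta\|^2/L .
\]
Then $s^2\ge\mu$, so \eqref{eq:close} gives $\delta\sqrt L\le s/10$.

The gradient of $x\mapsto g(\Lambda x)$ is $\Lambda Hw$ with $H=\nabla^2\psi(\Lambda x)$. It satisfies $w^\top\Lambda Hw=\frac45w^\top Hw$ and $\|\Lambda Hw\|^2\le L\,w^\top Hw$. Lemma \ref{lem:ball} yields
\[
\E[(w^\top S)\,g(\Lambda S)]=\tfrac45s^2,\qquad \sd(g(\Lambda S))\le\sqrt L\,s .
\]
Since $V-S$ has zero mean, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:c1}
\E[(w^\top V)\,g(\Lambda S)]\ge\tfrac45s^2-\delta\sqrt L\,s\ge\tfrac7{10}s^2 .
\end{equation}

Next, cocoercivity of the gradient \cite[Theorem 2.1.5]{Nesterov} states that $\Delta^\top(V-\Lambda S)\ge\|\Delta\|^2/L$. We substitute
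\[
V-\Lambda S=\tfrac15(w^\top V)w+\Lambda(V-S)
\]
and take expectations to obtain
\begin{equation}\label{eq:c2}
\tfrac15\E[(w^\top V)(w^\top\Delta)]\ge t^2-\delta\sqrt L\,t\ge t^2-\tfrac1{10}st .
\end{equation}

Now $Jw=\E[Vg(V)]$ and $g(V)=g(\Lambda S)+w^\top\Delta$. Hence \eqref{eq:c1}, \eqref{eq:c2} and Lemma \ref{lem:basic}(a) give
\[
w^\top Jw\ge\tfrac7{10}s^2-\tfrac12st+5t^2,\qquad \|Jw\|\le\sd(g(V))\le\sqrt L\,(s+t).
\]
It follows that
\[
2w^\top Jw-\frac{\|Jw\|^2}{L}\ \ge\ \tfrac25s^2-3st+9t^2\ =\ \tfrac3{20}s^2+\big(3t-\tfrac12 s\big)^2\ \ge\ \tfrac3{20}\mu .
\]
For $\gamma\le1/L$, we conclude that $\|w-\gamma Jw\|^2\le1-\frac3{20}\gamma\mu\le(1-\gamma\mu/14)^2$. \hfill$\blacksquare$
\end{pf}

Under \eqref{eq:close}, the UGAS set of \cite{AP} can therefore be reduced to a single periodic orbit, along which the set-point is constant.

\begin{cor}
Under the hypotheses of Theorem \ref{thm:contraction}, let $\mathcal U$ be any nonempty closed convex set, and let $u^\star$ minimize $\phi$ over $\mathcal U$. Then \eqref{eq:iter} has a unique fixed point $u^\circ$, and its solutions satisfy
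\[
\|u(j)-u^\circ\|\le(1-\gamma\mu/14)^j\|u(0)-u^\circ\|,\qquad \|u^\circ-u^\star\|\le\kappa M_v^2a/4 .
\]
With $p^\circ(\tau)=\int_0^\tau\phi(u^\circ+av(\sigma))v(\sigma)\,\mathrm d\sigma$, the orbit $\{(u^\circ,p^\circ(\tau),\tau):\tau\in[0,1]\}$ is UGAS for \eqref{eq:hds}.
\end{cor}
\begin{pf}
The projection is nonexpansive, so \eqref{eq:iter} is a contraction with the stated constant. Exact projected gradient descent fixes $u^\star$ and contracts with constant $1-\gamma\mu$. Lemma \ref{lem:basic}(b) then gives $\|u^\circ-u^\star\|\le(1-\gamma\mu)\|u^\circ-u^\star\|+\gamma LM_v^2a/4$, which is the second bound.

The function $\|u-u^\circ\|+\|p-p^\circ(\tau)\|$ is continuous, radially unbounded, and zero exactly on the orbit. Fix a bounded set of initial states. Since $\phi$ is locally Lipschitz, this function grows by at most a constant factor up to and including the first jump. After that jump, $\|p-p^\circ(\tau)\|$ is at most a constant times $\|u-u^\circ\|$, which decays geometrically. This proves stability, uniform boundedness, and uniform attractivity. \hfill$\blacksquare$
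\end{pf}

\subsection{Construction of the Dither}
We tour a spanning tree of a net on the sphere, and then apply the whitening transformation of \cite[Section 2]{AP}.

\begin{prop}\label{prop:tour}
For all $n\ge2$ and $\kappa\ge1$, there is a piecewise linear UPE function that satisfies \eqref{eq:close}, $v(0)=v(1)$, $M_v\le1.1\sqrt n$, and
\[
\Lip(v)\le34\,n^{3/2}(241\sqrt{n\kappa})^{n-2}.
\]
\end{prop}
\begin{pf}
Let $r=1/(60\sqrt\kappa)$, and let $\{z_0,z_1,\dots\}$ be a maximal $r$-separated subset of the sphere of radius $\sqrt n$. Let $C_i$ be the closed Voronoi cell of $z_i$ on the sphere, and let $q_i=\Pr(S\in C_i)$. The cell $C_i$ lies within distance $r$ of $z_i$ and contains the cap of chordal radius $r/2$ about $z_i$.

The caps of radius $r/2$ about the points of a maximal $(r/2)$-separated set cover the sphere. The open balls of radius $r/4$ about those points are disjoint and lie in the shell with radii $\sqrt n\pm r/4$. Comparing volumes bounds the number of such points, and gives
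\begin{equation}\label{eq:q}
1/q_i\le 2n(1+4\sqrt n/r)^{n-1}.
\end{equation}

Join two centers when their cells meet. The resulting graph is connected because the sphere is connected, and its edges have length at most $2r$. Choose a spanning tree rooted at $z_0$. Let the curve $\rho$ rest at $z_0$ for time $q_0$ and then make a depth-first tour of the tree along straight segments. The edge between $z_i$ and its parent is crossed twice, each time at constant speed and in time $q_i/2$. The total time is one, and $\Lip(\rho)\le\max_i4r/q_i$.

Put $X=\rho(\tau)$. Whenever $\tau$ lies in the time assigned to the index $i$, draw $S$ uniformly from $C_i$. Then $S$ is uniform on the sphere and $\|X-S\|\le3r\le1/20$. Consequently $\|\E X\|\le1/20$, and $\sd(z^\top X)\ge19/20$ for every unit vector $z$. The covariance $Q$ of $X$ therefore satisfies $\|Q^{-1/2}\|\le20/19$.

The function $v=Q^{-1/2}(\rho-\E X)$ is UPE, and $M_v\le\frac{20}{19}(\sqrt n+\frac1{20})\le1.1\sqrt n$. Both $V$ and $S$ satisfy \eqref{eq:upe}, so $\|\E[VS^\top]\|\le1$. Using $X=\E X+Q^{1/2}V$, we get
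\[
\|S-X\|_2^2-\|V-X\|_2^2=2\operatorname{tr}\big(Q^{1/2}(I-\E[VS^\top])\big)\ge0 .
\]
Hence $\|V-S\|_2\le2\|S-X\|_2\le6r$, which is \eqref{eq:close}. Finally, by \eqref{eq:q},
\[
\Lip(v)\le\tfrac{20}{19}\cdot8n\,(r+4\sqrt n)(1+240\sqrt{n\kappa})^{n-2}\le34\,n^{3/2}(241\sqrt{n\kappa})^{n-2}.
\]
\hfill$\blacksquare$
\end{pf}

\section{Short Dithers: Multiple Equilibria}\label{sec:lower}
\subsection{Convex Functions That Imitate a Saddle}
We first construct a convex function whose gradient agrees, at prescribed points, with that of an indefinite quadratic. The construction is an anisotropic instance of smooth convex interpolation \cite{THG}. We give it explicitly because we also need the growth bound (iii).

For a unit vector $w$ and constants $0<b\le d$ and $c>0$, put $P=I-ww^\top$ and
\begin{equation}\label{eq:mat}
\begin{gathered}
D=dP+b\,ww^\top,\qquad G=\tfrac d2P-c\,ww^\top,\\
\Sigma=G-GD^{-1}G=\tfrac d4P-\beta\,ww^\top,\qquad \beta=c\,(1+c/b).
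\end{gathered}
\end{equation}

\begin{lem}\label{lem:interp}
Let $x_0,\dots,x_k\in\R^n$ satisfy
\begin{equation}\label{eq:pair}
(x_i-x_j)^\top\Sigma\,(x_i-x_j)\ge0
\end{equation}
for all $i,j$. Then there is a $\mathcal C^1$ function $f$ with the following properties.
\begin{itemize}
\item[(i)] Both $f$ and $\frac12x^\top Dx-f$ are convex.
\item[(ii)] $\nabla f(x_i)=Gx_i$ for all $i$.
\item[(iii)] Suppose also that $x_0=0$ and that, for some $\eta>0$ and all $i$,
\begin{equation}\label{eq:anchor}
x_i^\top\Sigma x_i\ge\eta d\,(w^\top x_i)^2 .
\end{equation}
Then $|w^\top\nabla f(x)|\le c\,\eta^{-1/2}\|x\|$ for all $x$.
\end{itemize}
\end{lem}
\begin{pf}
For $\lambda$ in the probability simplex, let $g_\lambda=G\sum_i\lambda_ix_i$. Define
\begin{equation}\label{eq:f}
f(x)=\max_\lambda\Big\{g_\lambda^\top x-\tfrac12g_\lambda^\top D^{-1}g_\lambda-\tfrac12\sum_i\lambda_i\,x_i^\top\Sigma x_i\Big\}.
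\end{equation}
This is a maximum of affine functions of $x$, so it is convex. Moreover,
\[
\tfrac12x^\top Dx-f(x)=\min_\lambda\Big\{\tfrac12(Dx-g_\lambda)^\top D^{-1}(Dx-g_\lambda)+\tfrac12\sum_i\lambda_i\,x_i^\top\Sigma x_i\Big\}
\]
is convex, being a partial minimum of a jointly convex function. This proves (i), which implies that $f$ is $\mathcal C^1$. Hence $\nabla f(x)=g_\lambda$ for every maximizer $\lambda$ in \eqref{eq:f}.

The objective in \eqref{eq:f} is concave in $\lambda$. For $x=x_i$, its derivative at the $i$th vertex, in the direction of the $j$th vertex, is
\[
(x_j-x_i)^\top\Sigma x_i-\tfrac12\big(x_j^\top\Sigma x_j-x_i^\top\Sigma x_i\big)=-\tfrac12(x_j-x_i)^\top\Sigma(x_j-x_i)\le0 .
\]
The $i$th vertex is therefore a maximizer, and (ii) follows.

For (iii), the vertex with index $0$ shows that $f\ge0$. We also have $g^\top x-\frac12g^\top D^{-1}g\le\frac12x^\top Dx\le\frac d2\|x\|^2$ for every $g$. A maximizer $\lambda$ thus satisfies $\sum_i\lambda_ix_i^\top\Sigma x_i\le d\|x\|^2$. By \eqref{eq:anchor} and Jensen's inequality,
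\[
(w^\top g_\lambda)^2\le c^2\sum_i\lambda_i(w^\top x_i)^2\le c^2\|x\|^2/\eta .
\]
\hfill$\blacksquare$
\end{pf}

\subsection{The Lower Bound}
As in the projection step of Whitney's embedding theorem, we look for a direction that avoids the chords of the curve. To reach the sharp exponent, we allow a small part of the curve to fail this test, and we control that part by Lemma \ref{lem:interp}(iii).

\begin{thm}\label{thm:lower}
Let $n\ge3$, $\kappa>1$, and $K=(\kappa+1)^2/(4\kappa)$. Let $v$ be a UPE function with
\begin{equation}\label{eq:short}
\ell(v)\le(4n)^{-7}K^{(n-2)/2}.
\end{equation}
Then, for all $a,\mu>0$, there is a $\mathcal C^\infty$ cost $\phi\in\cS_{\mu,\kappa\mu}$ whose oracle has two zeros at distance at least $a/(2n^2)$. One of them is an unstable equilibrium of \eqref{eq:iter} for every $\gamma>0$.
\end{thm}
\begin{pf}
By \eqref{eq:scale}, we may take $a=\mu=1$. We use \eqref{eq:mat} with
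\[
d=\kappa-1,\qquad b=\min\{d,n\},\qquad c=1+\frac1n,
\]
and we set
\[
\eta=(48n^3)^{-2},\qquad h=\big(6n^{3/2}\sqrt K\big)^{-1}.
\]
Split $[0,1]$ into $N=\lceil\ell(v)/h\rceil$ intervals $I_1,\dots,I_N$, on each of which $v$ has length at most $h$, and pick $x_i\in v(I_i)$. Since $\ell(v)\ge2$, condition \eqref{eq:short} gives
\begin{equation}\label{eq:N}
N+1\le7n^{3/2}\sqrt K\,\ell(v)\le7n^{3/2}(4n)^{-7}K^{(n-1)/2}.
\end{equation}
Given $w$, call the index $i$ \emph{good} if it satisfies \eqref{eq:anchor} and satisfies \eqref{eq:pair} for all $j=1,\dots,N$. Otherwise call it \emph{bad}.

\emph{Step 1: Choice of the direction.} Let $w$ be uniform on the unit sphere. For fixed $z\ne0$, the ratio $\|Pz\|^2/\|z\|^2$ has a density proportional to $\sigma^{(n-3)/2}(1-\sigma)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the substitution $\sigma=y\sigma'$ gives
\begin{equation}\label{eq:cap}
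\Pr\big(\|Pz\|^2<y\|z\|^2\big)\le y^{(n-1)/2},\qquad 0<y\le1 .
\end{equation}
This holds trivially for $z=0$ as well.

Condition \eqref{eq:pair} fails exactly when $z=x_i-x_j$ satisfies $\|Pz\|^2<y_1\|z\|^2$. Condition \eqref{eq:anchor} fails exactly when $\|Px_i\|^2<y_2\|x_i\|^2$. Here
\[
y_1=\frac{\beta}{\beta+d/4},\qquad y_2=\frac{\beta+\eta d}{\beta+\eta d+d/4}.
\]
We have $\beta\le c^2(1+1/b)\le c^3(1+1/d)=c^3\kappa/d$ and $K=1+d^2/(4\kappa)$. Hence $y_1\le c^3/K$. Also,
\[
y_2\le y_1+4\eta\le\max\{c\,y_1,\ 4(n+1)\eta\}.
\]
Since $c^{n-1}<e$, $n\ge3$, and $4(n+1)\eta\le6n\eta\le1$, it follows that
\[
y_1^{(n-1)/2}\le5K^{-(n-1)/2},\qquad y_2^{(n-1)/2}\le8K^{-(n-1)/2}+6n\eta .
\]
By \eqref{eq:cap}, a union bound, and \eqref{eq:N}, each index is bad with probability at most
\[
5(N+1)K^{-(n-1)/2}+6n\eta\ \le\ \frac1{810\,n^5}+\frac1{384\,n^5}\ <\ \frac1{256\,n^5}.
\]
Let $\mathcal B$ be the union of the intervals with bad indices. Because $\int_0^1\|v\|^2\,\mathrm d\tau=n$, averaging over $w$ shows that we can fix a direction for which
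\begin{equation}\label{eq:bad}
\int_{\mathcal B}\|v(\tau)\|^2\,\mathrm d\tau<\frac1{256\,n^4}.
\end{equation}

\emph{Step 2: Choice of the cost.} The good points, together with $x_0=0$, satisfy all the hypotheses of Lemma \ref{lem:interp}. Let $f$ be the resulting function. By (i), the function $\psi=\frac12\|x\|^2+f$ belongs to $\cS_{1,\kappa}$. Define
\[
J_0=I+G=\tfrac{\kappa+1}2P-\tfrac1nww^\top,\qquad \varepsilon(x)=J_0^{-1}\big(\nabla f(x)-Gx\big).
\]
Then $\nabla\psi(x)=J_0(x+\varepsilon(x))$, and hence
\begin{equation}\label{eq:fact}
J(\psi)=(I+R)J_0,\qquad R=\E[V\varepsilon(V)^\top].
\end{equation}
By (ii), $\varepsilon$ vanishes at the origin and at the good points.

By (i), for any $x,x'$ we have $\nabla f(x)-\nabla f(x')=H(x-x')$ for some symmetric $H$ with $0\preceq H\preceq D$. (Average the Hessian of a mollification of $f$ along the segment, and pass to a limit.) Such an $H$ satisfies $\|H-\frac d2I\|\le\frac d2$ and $\|Hw\|^2\le db\le4nK$. Therefore $P\varepsilon$ is $1$-Lipschitz, and $w^\top\varepsilon$ has Lipschitz constant at most $n(2\sqrt{nK}+c)$. Since $n+2\le n^{3/2}$,
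\[
\Lip(\varepsilon)\le n+2+2n^{3/2}\sqrt K\le3n^{3/2}\sqrt K=\frac1{2h}.
\]
Thus $\|\varepsilon(v(\tau))\|\le1/2$ for $\tau\notin\mathcal B$. For arbitrary $x$, property (iii) gives
\[
\|\varepsilon(x)\|\le\|x\|+nc\,(\eta^{-1/2}+1)\|x\|\le96\,n^4\|x\| .
\]
We apply Lemma \ref{lem:basic}(a) to the part of $R$ coming from $\tau\notin\mathcal B$, and \eqref{eq:bad} to the remaining part. This gives
\begin{equation}\label{eq:R}
\|R\|<\frac12+\frac{96}{256}=\frac78 .
\end{equation}
A sufficiently fine mollification of $f$ preserves (i) and the strict inequality \eqref{eq:R}. Only these two facts and \eqref{eq:fact} are used below, so we may assume that $f$ is $\mathcal C^\infty$.

\emph{Step 3: The equilibria.} By \eqref{eq:R}, $\det(I+R)>0$, while $\det J_0<0$. Hence $\det J(\psi)<0$. By Lemma \ref{lem:basic}(d), subtracting a linear function from $\psi$ gives a cost $\phi$ whose oracle vanishes at $0$ and at some $u_1\ne0$. The matrix $J(\psi)$ has a negative real eigenvalue, so $I-\gamma J(\psi)$ has an eigenvalue larger than one. The origin is therefore unstable for every $\gamma>0$.

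It remains to bound $\|u_1\|$ from below. By (i),
\[
\phi(V+u_1)=\phi(V)+\nabla\phi(V)^\top u_1+\tfrac12\|u_1\|^2+Y,\qquad 0\le Y\le\tfrac12u_1^\top Du_1 .
\]
Multiplying by $V$ and taking expectations gives $J(\psi)u_1=-\E[VY]$. Since $\|DJ_0^{-1}\|\le n^2$, Lemma \ref{lem:basic}(a), \eqref{eq:fact} and \eqref{eq:R} yield
\[
\tfrac18\|J_0u_1\|\le\|J(\psi)u_1\|\le\tfrac14u_1^\top Du_1\le\tfrac{n^2}4\|J_0u_1\|\,\|u_1\| .
\]
Hence $\|u_1\|\ge1/(2n^2)$. \hfill$\blacksquare$
\end{pf}

\begin{rem}\normalfont
A separate demodulation signal of bounded gain does not change the exponent. Suppose that $v$ is UPE and that the oracle is $a^{-1}\int_0^1\phi(u+av)\,m\,\mathrm d\tau$, where
\[
\textstyle\int_0^1 m\,\mathrm d\tau=0,\qquad\int_0^1 mv^\top\mathrm d\tau=I,\qquad\int_0^1 mm^\top\mathrm d\tau\preceq\Gamma^2I .
\]
Then $\Gamma\ge1$, the bounds in Lemma \ref{lem:basic}(a),(b) gain a factor $\Gamma$, and $\int_0^1\|m\|\|v\|\,\mathrm d\tau\le\Gamma n$. In the proof above, replace $h$ by $h/\Gamma$, $\eta$ by $\eta/\Gamma^2$, and the integrand in \eqref{eq:bad} by $\|m\|\|v\|$. If the right side of \eqref{eq:short} is divided by $\Gamma^3$, the probability bound in Step 1 is divided by $\Gamma^2$ and \eqref{eq:R} is unchanged. The Theorem then holds with distance $a/(2n^2\Gamma)$. \hfill$\square$
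\end{rem}

\section{Sinusoidal Dithers: Arbitrary Dynamics}\label{sec:univ}
Multiple equilibria are not the only possibility inside the UGAS set. For the dither \eqref{eq:sin}, strong convexity places no restriction on the bounded dynamics in $n-2$ of the coordinates. The result is in the spirit of Smale's embedding of arbitrary dynamics into competitive systems \cite{Smale}. We write $u=(y,z)\in\R^2\times\R^{n-2}$.

\begin{thm}\label{thm:univ}
Let $n\ge3$, $a>0$, and let $v$ be given by \eqref{eq:sin}. Let $F$ be a $\mathcal C^\infty$ vector field on $\R^{n-2}$ with $F(z)=-z$ outside a compact set. Then there are $L\ge5$ and a $\mathcal C^\infty$ cost $\phi\in\cS_{1/2,L}$ such that, for all $0<\gamma\le1/L$, the iteration \eqref{eq:iter} satisfies
\[
\|y^+\|\le(1-\gamma L/2)\|y\|,\qquad \|z^+-z-\gamma F(z)\|\le\gamma L\|y\|
\]
on all of $\R^n$. In particular, the subspace $\{y=0\}$ is invariant and globally exponentially attractive, and on it $z^+=z+\gamma F(z)$.
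\end{thm}
\begin{pf}
By \eqref{eq:scale}, after replacing $F$ by $a^{-1}F(a\,\cdot)$, we may take $a=1$. Write $V=(V',V'')\in\R^2\times\R^{n-2}$. For odd $k$, $\sin k\theta$ is a polynomial in $\sin\theta$. For even $k$, it is $\sin2\theta$ times such a polynomial. Hence $V''=\zeta(V')$ for a smooth map $\zeta:\R^2\to\R^{n-2}$, which we may take to have compact support.

The field $F_0(z)=-F(z)-z$ also has compact support. Define
\[
\chi(y,z)=A\sqrt{1+\|z-\zeta(y)\|^2}+\zeta(y)^\top F_0\big(z-\zeta(y)\big).
\]
The Hessian of $\sqrt{1+\|\cdot\|^2}$ is positive definite, uniformly so on the support of $F_0$, and $\zeta$ is bounded. We can therefore fix $A>0$ so that $\chi$ is convex in $z$ for each $y$. There is then a constant $C\ge1$ that bounds $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ on $\R^n$. Put $M=4C^2$, $L=M+C$, and
\[
\phi(y,z)=\tfrac M2\|y\|^2+\tfrac12\|z\|^2+\chi(y,z).
\]
Clearly $\nabla^2\phi\preceq LI$. For $\xi=(\xi',\xi'')$ we have
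\[
\xi^\top\nabla^2\phi\,\xi\ge(M-C)\|\xi'\|^2-2C\|\xi'\|\|\xi''\|+\|\xi''\|^2\ge(M-C-2C^2)\|\xi'\|^2+\tfrac12\|\xi''\|^2 .
\]
Thus $\phi\in\cS_{1/2,L}$.

The vectors $V$ and $-V$ have the same law, so the quadratic part of $\phi$ contributes exactly $(My,z)$ to the oracle. At $y=0$,
\[
\chi(V',z+V'')=A\sqrt{1+\|z\|^2}+(V'')^\top F_0(z),
\]
which contributes $(0,F_0(z))$ by \eqref{eq:upe}. Since $\chi$ is $C$-Lipschitz, Lemma \ref{lem:basic}(a) gives
\[
\big\|\bar\Phi_1(y,z)-(My,\,-F(z))\big\|\le C\|y\| .
\]
Both claims follow, because $\gamma M\le1$ and $M-C\ge L/2$. \hfill$\blacksquare$
\end{pf}

\section{Examples}\label{sec:ex}
\begin{example}\normalfont
Let $n=2$. The circle $v(\tau)=\sqrt2(\cos2\pi\tau,\sin2\pi\tau)$ satisfies \eqref{eq:close} with $\delta=0$, so it is $\kappa$-resolving for every $\kappa$.

The two-segment curve $v=\sqrt3\,(t,\,2|t|-1)$, with $t=2\tau-1$, is also UPE, and its chords have slope at most $2$ in absolute value. Take $w=(0,1)$, $b=d=17$ and $c=1.001$ in \eqref{eq:mat}. Then $4\beta<d/4$, so every finite subset of the curve satisfies \eqref{eq:pair}. The functions $f$ of Lemma \ref{lem:interp} have $17$-Lipschitz gradients. Hence, as the subset becomes dense in the curve, $J(\frac12\|x\|^2+f)$ tends to $I+G=\operatorname{diag}(9.5,-0.001)$. By Lemma \ref{lem:basic}(d) and Corollary \ref{cor:crit}, $5.8<\kappa^*(v)\le18$.
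\end{example}

\begin{example}\normalfont
For $n=50$ and $\kappa=100$, the lower bound in \eqref{eq:main} is $5.05^{48}/200^7>10^{17}$. By Remark \ref{rem:band}, the dither \eqref{eq:sin} has length less than $2300$ in this dimension.
\end{example}

\begin{example}\normalfont
Let $n=4$ and identify the $z$-plane with $\mathbb C$. Apply Theorem \ref{thm:univ} to a field with $F(z)=(1-|z|^2+\mathrm i)z$ for $|z|\le2$. For every $0<\gamma\le1/L$, the circle
\[
y=0,\qquad |z|^2=s_\gamma:=1+\frac{1-\sqrt{1-\gamma^2}}{\gamma}
\]
is invariant, and each update rotates it by the angle $\arcsin\gamma$. The circle is locally attractive: $y$ decays geometrically, and the induced map of $|z|^2$ has derivative $1-2\gamma s_\gamma\sqrt{1-\gamma^2}\in(0,1)$ at $s_\gamma$. On this one strongly convex cost, the set-point therefore fails to converge from an open set of initial conditions, however small the step size. For $n=5$, the same Theorem produces the Euler scheme of the Lorenz equations on any prescribed ball.
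\end{example}

\section{Conclusion}\label{sec:concl}
Two moment conditions on the dither suffice for a PRLI to have a compact UGAS set. Guaranteed convergence of the set-point to a single point requires in addition a dither length of order $\kappa^{(n-2)/2}$. The same order of length already gives a global contraction, with or without convex constraints. For fixed $n$, our bounds match in $\kappa$ up to constants. For fixed $\kappa>1$, they show that $\log\ell_n(\kappa)$ grows at least like $n$ and at most like $n\log n$, and we have not closed this gap. Another open question is which length is needed to retain the accelerated rates of momentum methods.

\end{document}
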